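# A short proof of the mean-value theorem for a quasiconvex function with generator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suzuki and Kuroiwa proved a mean-value theorem for the Q-subdifferential of a continuous quasiconvex function with a differentiable generator. They assume that the generator is finite, or that it is compactly indexed and satisfies certain continuity conditions on a Banach space. We give a short, self-contained proof of both cases, which looks only at the signs of the derivatives of the active functions. In the compact case, the proof works in any locally convex Hausdorff space and needs continuity of the derivatives only where the functions are active. In both cases, the required subgradient is a convex combination of two active gradients.

*Keywords:* quasiconvex function, generator, Q-subdifferential, mean-value theorem

## 1. Introduction

In convex analysis, the mean-value theorem expresses an increment by a subgradient. If $f$ is a real-valued convex function on $\mathbb R^n$ and $x\neq y$, then $f(y)-f(x)=\langle z^*,y-x\rangle$ for some $z\in(x,y)$ and $z^*\in\partial f(z)$, see [10]. Lebourg [4] extended this to locally Lipschitz functions and the Clarke subdifferential.

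In quasiconvex analysis, Suzuki and Kuroiwa [8] defined the Q-subdifferential from a generator, that is, from a representation of the function as a supremum of quasiaffine functions. They developed its calculus in [9]. The central result there is a mean-value theorem [9, Theorem 4], recalled below as Theorem 1.

Their proof has several stages. The Q-subdifferential of the restriction of $f$ to a line is computed with the Banach–Alaoglu theorem, and the secant is subtracted. At an interior minimizer, a convergent sequence of indices is extracted, its limit is shown to be active, the classical mean-value theorem is applied to each term, and a limit of derivatives is taken. At an interior maximizer, a separate chain of inequalities proves differentiability. Under suitable regularity, one could instead use Danskin's formula for the one-sided derivatives of a maximum [2], or combine Lebourg's theorem with Clarke's theorem on max functions [1]. These routes move the work into a theorem on differentiating a maximum.

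In this paper, we prove the theorem without differentiating the maximum or estimating its difference quotients from above. Call a point of the segment *rising* if, after the secant is subtracted, all active functions have positive derivative there. The maximum function takes larger values just to the right of a rising point. In the compact case the rising points form an open set, and this forces smaller values to the left as well. In the finite case the smaller values are immediate. Thus an interior extremum is not rising in either direction of travel, and the theorem follows.

Section 2 contains the definitions and the statement from [9]. Section 3 gives the proof. In Section 4, we discuss the assumptions on the generator.

## 2. Preliminaries

Throughout, $X$ is a real locally convex Hausdorff space with continuous dual $X^*$. We write $[x,y]$ and $(x,y)$ for closed and open segments, and $\operatorname{cl}\operatorname{co}$ for the weak\*-closed convex hull. Lower and upper semicontinuous are abbreviated to lsc and usc.

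Let $Q$ be the set of lsc non-decreasing functions from $\mathbb R$ to $[-\infty,\infty]$. A nonempty family $G=\{(k_i,w_i)\mid i\in I\}\subset Q\times X^*$ is a *generator* of $f$ if $f=\sup_{i\in I}k_i\circ w_i$. Every lsc quasiconvex function has one, see [7]. We call $G$ *differentiable* if each $k_i$ is real-valued and differentiable. Continuity of $k_i'$ is not required. For such a generator and $z\in X$, put

$$
I(z)=\{i\in I\mid k_i(\langle w_i,z\rangle)=f(z)\},\qquad v_i(z)=k_i'(\langle w_i,z\rangle)\,w_i .
$$

**Definition 1.** [8] For a differentiable generator $G$ of $f$, the *Q-subdifferential* of $f$ at $z$ is

$$
\partial_Gf(z)=\operatorname{cl}\operatorname{co}\{v_i(z)\mid i\in I(z)\}.
$$

We shall prove the following result.

**Theorem 1.** [9, Theorem 4] *Suppose that $G=\{(k_i,w_i)\mid i\in I\}$ is a differentiable generator of a continuous quasiconvex function $f$ on $X$, and that either*

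*(i) $I$ is finite, or*

*(ii) $X$ is a Banach space, $I$ is a compact topological space, and on $I\times X$ the function $(i,z)\mapsto k_i(\langle w_i,z\rangle)$ is usc and the map $(i,z)\mapsto v_i(z)$ is continuous for the topology $\sigma(X^*,X)$.*

*Then, for any distinct $x,y\in X$, there are $z\in(x,y)$ and $z^*\in\partial_Gf(z)$ with $f(y)-f(x)=\langle z^*,y-x\rangle$.*

## 3. Mean-value theorem

We begin with a version of Rolle's theorem for a supremum $F=\sup_{i\in I}\varphi_i$ of functions on $[0,1]$. An index $i$ is *active* at $t$ if $\varphi_i(t)=F(t)$. Let $K\subset I\times[0,1]$ be the set of all such pairs $(i,t)$.

**Lemma 1.** *Let $\varphi_i:[0,1]\to\mathbb R$, $i\in I$, be differentiable, and let $F=\sup_{i\in I}\varphi_i$ be real-valued and continuous, with $F(0)=F(1)$. Suppose that either*

*(a) $I$ is finite, or*

*(b) $I$ is a compact topological space, $(i,t)\mapsto\varphi_i(t)$ is usc on $I\times[0,1]$, and the restriction of $(i,t)\mapsto\varphi_i'(t)$ to $K$ is continuous.*

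*Then there are $c\in(0,1)$ and indices $i,j$ active at $c$ such that $\varphi_i'(c)\le0\le\varphi_j'(c)$.*

**Proof.** Under either assumption the supremum is attained, so every point has an active index. Call $t$ *rising* if $\varphi_i'(t)>0$ for all $i$ active at $t$. For such an index, $F\ge\varphi_i$ with equality at $t$. Hence

$$
\text{if } t<1 \text{ is rising, then } F(s)>F(t) \text{ for all } s>t \text{ close enough to } t. \tag{1}
$$

Since $F(0)=F(1)$, some $c\in(0,1)$ is a maximizer or a minimizer of $F$ on $[0,1]$. Suppose that the conclusion fails at $c$. Then the active derivatives at $c$ are all positive or all negative. Replacing $t$ by $1-t$ if necessary, we may assume that $c$ is rising. By (1), $c$ is not a maximizer. We reach a contradiction by finding $a\in[0,c)$ with $F(a)<F(c)$.

Under (a), each $i$ satisfies $\varphi_i(a)<F(c)$ for all $a<c$ close enough to $c$. This follows from $\varphi_i'(c)>0$ if $i$ is active at $c$, and from continuity otherwise. As $I$ is finite, one $a$ serves for all $i$, and $F(a)<F(c)$.

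Under (b), the set $K=\{(i,t)\mid\varphi_i(t)-F(t)\ge0\}$ is closed in $I\times[0,1]$, so $\{(i,t)\in K\mid\varphi_i'(t)\le0\}$ is compact. Its projection to $[0,1]$ is the set of non-rising points, which is therefore closed. Thus, for some $a\in[0,c)$, every point of $[a,c]$ is rising. By (1), the maximum of $F$ on $[a,c]$ is attained only at $c$. Hence $F(a)<F(c)$. ∎

Applying the lemma along a segment gives Theorem 1 in a slightly stronger form.

**Theorem 2.** *Suppose that $G=\{(k_i,w_i)\mid i\in I\}$ is a differentiable generator of a continuous quasiconvex function $f$ on $X$, that $x,y\in X$ are distinct, and that either*

*(i) $I$ is finite, or*

*(ii′) $I$ is a compact topological space, $(i,z)\mapsto k_i(\langle w_i,z\rangle)$ is usc on $I\times[x,y]$, and the restriction of $(i,z)\mapsto\langle v_i(z),y-x\rangle$ to $\{(i,z)\mid z\in[x,y],\ i\in I(z)\}$ is continuous.*

*Then there are $z\in(x,y)$, $i,j\in I(z)$ and $z^*\in[v_i(z),v_j(z)]\subset\partial_Gf(z)$ such that*

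$$
f(y)-f(x)=\langle z^*,y-x\rangle .
$$

**Proof.** On $[x,y]$ the supremum defining $f$ is attained, so $f$ is finite there. Put $\alpha=f(y)-f(x)$, $z_t=x+t(y-x)$, and

$$
\varphi_i(t)=k_i(\langle w_i,z_t\rangle)-\alpha t,\qquad F(t)=f(z_t)-\alpha t .
$$

Then $F=\sup_{i\in I}\varphi_i$ is continuous, $F(0)=F(1)$, the set of indices active at $t$ is $I(z_t)$, and

$$
\varphi_i'(t)=\langle v_i(z_t),y-x\rangle-\alpha .
$$

Conditions (i) and (ii′) give (a) and (b), respectively. By Lemma 1, there are $z=z_c\in(x,y)$ and $i,j\in I(z)$ with

$$
\langle v_i(z),y-x\rangle\le\alpha\le\langle v_j(z),y-x\rangle .
$$

Hence some convex combination $z^*$ of $v_i(z)$ and $v_j(z)$ satisfies $\langle z^*,y-x\rangle=\alpha$. ∎

Evaluation at $y-x$ is weak\*-continuous, so (ii) implies (ii′). This proves Theorem 1 in full.

**Remark 1.** The individual ingredients are classical. Taking an interior extremum after subtracting the secant is the usual proof of the mean-value theorem, followed also in [4, 9]. The touching inequality behind (1) is the elementary part of envelope theorems, see [5], and closedness of the set of active pairs is standard in the study of max functions, see [1, 2]. The paragraph on (a) is the usual descent argument for finite minimax problems, see [3]. Maximizing over $[a,c]$ is the familiar way to show that a continuous function with positive upper right Dini derivative is increasing.

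The simplification comes from applying (1) on a whole interval of rising points. This replaces both the limiting argument at a minimizer and the differentiability argument at a maximizer in [9]. Moreover, the lemma returns two indices rather than a subgradient of the restricted function. No subgradient has to be lifted from the line to $X$, so weak\*-compactness is not needed.

## 4. Assumptions on the generator

The proof above evaluates derivatives only at active pairs. We compare this with [9], and then show that the continuity required at those pairs cannot be omitted.

**Remark 2.** The proof of [9, Lemma 1] takes a limit of derivatives at intermediate points given by the classical mean-value theorem. The functions concerned need not be active at those points, so (ii′) does not justify that step. As printed, the step also uses continuity of the derivatives when $I$ is finite, and a convergent sequence of indices when $I$ is only compact. Under the assumptions of Theorem 1, these two points are easily repaired by a constant subsequence and a subnet, respectively. Neither arises in Section 3.

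**Example 1.** Let $X=\mathbb R$, $I=[0,1]$, $w_i=1$ for all $i$, $k_0=0$, and

$$
k_i(t)=i\,\bigl(2-e^{1-t/i}\bigr)\qquad(0<i\le1).
$$

Each $k_i$ is differentiable and non-decreasing. The function $(i,t)\mapsto k_i(t)$ is continuous where $i>0$, and it is usc where $i=0$ because $k_i\le2i$. The function $f=\sup_{i\in I}k_i$ is non-decreasing, hence quasiconvex. It is lsc as a supremum of continuous functions, and usc as the maximum of a jointly usc function over a compact set. Thus, for $x=-1$ and $y=1$, all assumptions of Theorem 2 with (ii′) hold, except possibly the continuity of the active derivatives.

For $i>0$, the inequality $e^u\ge1+u$ gives $k_i(t)\le t$, with equality only at $t=i$, where $k_i'(i)=1$. Hence, on $[-1,1]$, we have $f(t)=\max\{t,0\}$, $I(t)=\{\max\{t,0\}\}$, and

$$
\partial_Gf(t)=\begin{cases}\{0\}&-1\le t\le0,\\ \{1\}&0<t\le1.\end{cases}
$$

The mean-value equality requires $z^*=1/2$, so it fails. For related counterexamples on the differentiability of optimal value functions, see [6].
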